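# Community Detection in Undersampled Dynamic Networks: A Sampling Theorem for Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper asks how rarely a dynamic network can be observed before some of its communities are lost. We consider a stochastic block model (SBM) with persistent edges whose node labels change at every step, while the graph is seen only once every $\tau$ steps. We find the sharp threshold for exactly recovering all $\tau$ partitions between two snapshots, and attain it in polynomial time with a semidefinite program (SDP). At the best level of edge persistence, the largest admissible $\tau$ is $\Theta(\sqrt{S/\ln n})$ with an explicit constant, where $n$ is the number of nodes and $S$ is the static signal-to-noise ratio. Two dense snapshots can therefore determine order $\sqrt{n/\ln n}$ successive partitions. Label persistence leaves the threshold unchanged while the switching probability is at least $1/4$, and makes recovery harder below that value. For independent labels, a second sharp threshold marks a phase in which every partition can be recovered but their chronological order cannot.

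**Index Terms—**Community detection, dynamic network, edge persistence, undersampling, exact recovery, semidefinite programming, blind source separation.

## 1 Introduction

Models of dynamic community detection usually provide at least one snapshot for each partition to be estimated. A persistent edge is then a nuisance, because it reflects communities that no longer exist.

The situation changes when a network is measured less often than its communities change. Most partitions then appear and disappear between two measurements, and persistent edges are the only direct record of them. If edges are redrawn quickly, this record is overwritten. If they are redrawn slowly, little is recorded. We ask how long the interval between measurements can be if every partition is to be recovered without error.

### 1.1 Contribution

Moghaddam and Nosratinia [1] study exact recovery under Markovian edges, and separately under observations that are faster than the labels. We take their edge dynamics and reverse the two time scales. For sampling intervals and edge lifetimes that are at least polylogarithmic in $n$, we obtain:

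- the sharp threshold for recovering all partitions in a window, attained in polynomial time;
- the sharp threshold for recovering their order;
- the largest sampling interval, and the edge persistence that achieves it.

### 1.2 Related Works

The model with both label and edge persistence is due to Barucca et al. [2]. They observed that inference from one snapshot may align best with an earlier partition, which is the closest precursor of our question. Detectability with a snapshot at every step is studied in [2], [3], [4], where label persistence helps and edge persistence hurts. Exact recovery is treated in [1] for the current partition and in [5] for labels that do not change.

The static threshold [6] extends to any fixed number of node types [7] and to auxiliary latent variables [8]. These results do not apply here. A node has one of $2^\tau\gg n$ histories, so no two nodes share a type.

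The square-root tradeoff between writing and overwriting is known from the signal-to-noise analysis of binary synapses by Amit and Fusi [9], where the stored pattern is supplied as a cue. Goldt et al. [10] reconstruct patterns without cues by low-rank message passing. Kueng and Tropp [11] decompose noiseless sums of sign matrices, and [12] computes the mutual information of noisy sums of slowly growing rank. For independent sources in dimension $\tau$, Auddy and Yuan [13] identify about $\tau^2$ samples as the requirement for efficient separation. Our sources are dependent, our noise depends on them, and we have only a logarithmic factor more than $\tau^2$ samples.

Our estimator borrows three ideas. Finding binary sources through quadratic forms that are constant on the data comes from [14], and refinement by sign decisions from [15]. Constraining a tensor so that a Gaussian contraction reveals its components comes from [16], [17]. The transition at switching probability $1/4$ is a minimum-distance effect of the kind known in intersymbol interference channels [18], [19].

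## 2 Undersampled Edge Evolving Model

### 2.1 Markov SBM Graphs

Each node $i\in[n]$ has labels $g_i(t)\in\{\pm1\}$, $t\in\mathbb Z$. These form independent stationary Markov chains that switch with probability $(1-\phi)/2$, where $\phi\in[0,1)$ is fixed. The partition at time $t$ is $Z(t)=g(t)g(t)^\top$.

Given the labels, node pairs evolve independently. With probability $1-\eta$, the edge indicator $A_{ij}(t)$ copies $A_{ij}(t-1)$. Otherwise it is redrawn, with mean $p$ if $Z_{ij}(t)=1$ and mean $q$ if not. We assume $0\le q<p$ and $p+q\le1$, and put $r=(p+q)/2$ and $\delta=(p-q)/2$. Conditioning on the last redraw gives

$$\mathbb P(A_{ij}(0)=1\mid g)=r+\delta\Pi_{ij},\qquad \Pi=\sum_{l\le0}\omega_lZ(l),\quad \omega_l=\eta(1-\eta)^{|l|}.\tag{1}$$

### 2.2 Undersampled Observations

Only the snapshots at multiples of $\tau$ are observed. *Ordered recovery* asks for the sequence $(Z(1),\dots,Z(\tau))$, and *unordered recovery* asks for the set of these partitions.

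Let $\rho=(1-\eta)^\tau$, $\mu_0=(1-\rho)r$ and $\mu_1=\mu_0+\rho$. For $k=0,1$ let $v_k=\mu_k(1-\mu_k)$, and write $\mu_{ij},v_{ij}$ for the values at $k=A_{ij}(0)$. Then

$$\mathbb P(A_{ij}(\tau)=1\mid g,A(0))=\mu_{ij}+\Delta_{ij},\qquad \Delta=\delta\sum_{t=1}^\tau w_tZ(t),\quad w_t=\eta(1-\eta)^{\tau-t}.\tag{2}$$

The results are stated in terms of

$$J=\frac{1-r}{v_0}+\frac r{v_1},\qquad s=nJ\delta^2w_1^2,\qquad \chi=\min\{1,\,2(1-\phi)\}.\tag{3}$$

Here $J$ is the Fisher information of one pair, and $s$ is the signal-to-noise ratio per node of the oldest partition in the window.

The parameters $p,q,\eta,\tau$ may depend on $n$. With $L=\ln n$, we assume unless stated otherwise that

$$L^{10}\le\tau\le n,\qquad 0<\eta\le L^{-10}.\tag{4}$$

We write $x_i=(g_i(1),\dots,g_i(\tau))^\top$ and $K=\mathbb E\,x_ix_i^\top=(\phi^{|t-t'|})_{t,t'}$. The abbreviation w.h.p. means with probability $1-o(1)$.

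## 3 Community Detection via SDP

### 3.1 The Estimator

The model parameters are assumed known. Define

$$Y_{ij}=\frac{A_{ij}(\tau)-\mu_{ij}}{v_{ij}\sqrt J}\quad(i\ne j),\qquad Y_{ii}=0.$$

The leading eigenvectors of $Y$ estimate the span of $g(1),\dots,g(\tau)$, but may mix these vectors. We separate them using the fact that $x_i^\top Wx_i$ is constant exactly when the symmetric matrix $W$ is diagonal.

The constants $m,k_0,\beta,C_1$ below are chosen in Appendix C. Split the nodes into $m\ge6$ nearly equal blocks. For each $b\ge2$, run Steps 1–4 with blocks $1$ and $b$ as *target nodes*, a third block as *training nodes*, and the rest as $U$. Let $\hat{\mathbb E}$ denote the average over training nodes.

**Step 1 (Embedding).** Let $V$ contain orthonormal eigenvectors for the $\tau$ largest eigenvalues of $Y_{UU}$. Set to zero every row of $V$ whose squared norm exceeds $\tau^{3/2}/n$. For $i\notin U$, put $y_i=V^\top Y_{Ui}$ and $z_i=(\hat{\mathbb E}yy^\top)^{-1/2}y_i$.

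**Step 2 (SDP).** The empirical variance of $z^\top Wz$ is a quadratic form on symmetric $\tau\times\tau$ matrices $W$. Let $\hat{\mathcal P}$ project onto its $\tau$ lowest eigenvectors. For an orthonormal basis $(E_\alpha)$ of the symmetric matrices, solve the following over linear maps $\mathcal T$ of that space:

$$\min_{\mathcal T}\ \|\mathcal T-\hat{\mathcal P}\|\qquad\text{s.t.}\quad\sum_\alpha\mathcal T(E_\alpha)^2\preceq C_0I,\qquad C_0=2\Big(\frac{1+\phi}{1-\phi}\Big)^4.\tag{5}$$

The objective is the operator norm for the Frobenius inner product. The constraint is independent of the basis, and a Schur complement makes it a linear matrix inequality.

**Step 3 (Rounding).** Repeat the following $\lceil\tau^{C_1}\rceil$ times. Draw a standard Gaussian symmetric matrix $\Gamma$, and let $u$ be a top unit eigenvector of $\mathcal T(\Gamma)$. Discard it unless $\|uu^\top-\hat{\mathcal P}(uu^\top)\|_F\le3\beta$. If it is kept, apply $\lceil L\rceil$ times the update

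$$u\leftarrow\hat{\mathbb E}\big[z\operatorname{sgn}\langle u,z\rangle\big].\tag{6}$$

Among outputs that agree up to sign within distance $L^{-1/2}$, retain one. Call the retained vectors *filters*.

**Step 4 (Decoding).** If $\phi>0$, join two filters when their inner product exceeds $(\phi+\phi^2)/2$ in absolute value. Number them $\hat f_1,\dots,\hat f_\tau$ along the resulting path, with signs that make consecutive inner products positive. If $\phi=0$, number them arbitrarily and take $k_0=0$.

For a target node $i$, let $\hat x_{it}=\langle\hat f_t,z_i\rangle$. For each $t$, let $\mathcal I=\{t'\in[\tau]:|t'-t|\le k_0\}$ and $\Omega=((K^{-1})_{\mathcal I\mathcal I})^{-1}$. Output coordinate $t$ of

$$\underset{x'\in\{\pm1\}^{\mathcal I}}{\arg\min}\ (\hat x_{i\mathcal I}-x')^\top\Omega\,(\hat x_{i\mathcal I}-x').\tag{7}$$

**Step 5 (Merging and dating).** Merge the runs by matching label vectors, up to sign, on block 1. If $\phi=0$, sort the partitions $Z$ by increasing $\sum_{i<j}Y_{ij}Z_{ij}$. If $\phi>0$, use the path order, starting from the end with the larger value of $\sum_{i<j}(A_{ij}(0)-r)Z_{ij}$.

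The running time is polynomial in $n$, with an exponent that depends on $\phi$.

### 3.2 Phase Transitions

**Theorem 1 (Necessary Condition).** *Assume (4) and fix $\epsilon>0$. Consider any estimator with access to all observed snapshots.*

*(a) If $\chi s\le(2-\epsilon)\ln(n\tau)$, it achieves unordered recovery with probability $o(1)$.*

*(b) If $\phi=0$ and $n\eta^2s\le(8-\epsilon)\ln\tau$, it achieves ordered recovery with probability $o(1)$.*

*Proof.* See Appendix B. □

**Theorem 2 (Sufficient Condition).** *Assume (4), fix $\epsilon>0$, and suppose that*

$$\chi s\ge(2+\epsilon)\ln(n\tau).$$

*Then the estimator of Section 3.1, which uses only $A(0)$ and $A(\tau)$, achieves unordered recovery w.h.p. It also achieves ordered recovery w.h.p. if $\phi>0$, or if $\phi=0$ and $n\eta^2s\ge(8+\epsilon)\ln\tau$.*

*Proof.* See Appendix C. □

**Remark 1.** *Label persistence never lowers the threshold for unordered recovery. For $\phi\le1/2$, the threshold is set by errors in a single label. For $\phi>1/2$, it is set by confusing $(+,-)$ with $(-,+)$ at consecutive times. These two changes partly cancel, because most other nodes have kept their labels.*

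**Remark 2.** *The two transitions are distinct. Take $\phi=0$, constant $p>q$, $\eta=n^{-0.7}$ and $\tau=\lfloor n^{0.2}\rfloor$. Then $s\asymp n^{0.1}$, while $n\eta^2s\to0$. All partitions can be found in polynomial time, but no estimator can order them. Any fixed $\phi>0$ removes this phase.*

### 3.3 The Largest Sampling Interval

Let $S=n\delta^2/(r(1-r))$ be the static signal-to-noise ratio, and define

$$\Psi_r(\rho)=\frac{(\rho\ln\rho)^2}{1-\rho}\left[\frac{(1-r)^2}{1-r+\rho r}+\frac{r^2}{r+\rho(1-r)}\right].$$

Let $\rho_*$ maximize $\Psi_r$ on $(0,1)$, and put

$$\tau_*=\sqrt{\frac{\chi\,\Psi_r(\rho_*)\,S}{\ln(n^2S)}}.\tag{8}$$

**Theorem 3 (Sampling Theorem).** *Suppose $S\ge L^{26}$ and fix $\epsilon>0$.*

*(a) If $L^{11}\le\tau\le(1-\epsilon)\tau_*$ and $\eta=1-\rho_*^{1/\tau}$, ordered recovery is achievable w.h.p. in polynomial time.*

*(b) If $(1+\epsilon)\tau_*\le\tau\le n$, then for every choice of $\eta\in(0,1]$, every estimator achieves unordered recovery with probability $o(1)$.*

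*Proof.* See Appendix D. □

## 4 Numerical Results

Table 1 evaluates the constant in (8). The entries come from maximizing $\Psi_r$, not from simulation.

**TABLE 1.** Best fraction of redrawn pairs, and the constant $\sqrt{\chi\Psi_r(\rho_*)}$

| Density | $1-\rho_*$ | $\phi\le0.5$ | $\phi=0.75$ | $\phi=0.9$ |
|---|---|---|---|---|
| $r\to0$ | 0.475 | 0.491 | 0.347 | 0.220 |
| $r=1/2$ | 0.549 | 0.402 | 0.285 | 0.180 |

In both cases the interval is longest when about half of the pairs are redrawn between observations.

## 5 Conclusion

Two snapshots of a network with persistent edges can determine a polynomial number of partitions that were never observed directly. We found sharp limits for recovering these partitions and their order, and both are attained in polynomial time. The analysis assumes two communities and known parameters. It does not cover short windows outside (4), or label persistence that tends to one with $n$.

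## Appendix A: Preliminary Lemmas

Positive constants $c,C$ depend only on $\phi$ and $\epsilon$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$ for $k\ge2$. The eigenvalues of $K$ lie between $\frac{1-\phi}{1+\phi}$ and $\frac{1+\phi}{1-\phi}$. Besides textbook inequalities [24], [26], we use the following results.

**(T1)** [20] Independent positive semidefinite $d\times d$ matrices of norm at most $b$ satisfy $\|\sum X_i\|\le C(\|\sum\mathbb EX_i\|+b\ln(dn))$ with probability at least $1-1/n$. For fixed symmetric $M_\alpha$ with $\sum M_\alpha^2\preceq\sigma^2I$ and independent standard Gaussians $\gamma_\alpha$, we have $\mathbb P(\|\sum\gamma_\alpha M_\alpha\|\ge a)\le2de^{-a^2/(2\sigma^2)}$.

**(T2)** [21] A symmetric $n\times n$ matrix with independent centered entries, bounded by $b$ and of variance at most $C$, has expected norm $O(\sqrt n+b\sqrt L)$.

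**(T3)** [22, Theorem 1] Let $X_1,\dots,X_N\in\mathbb R^d$ be i.i.d., with $d\le N$, $\|X_i\|\le C\sqrt d$, and $\|\langle u,X_i\rangle\|_k\le Ck\|u\|$ for all $u,k$. Then $\|N^{-1}\sum X_iX_i^\top-\mathbb EX_1X_1^\top\|=O(\sqrt{d/N})$ with probability at least $1-2e^{-c\sqrt d}$.

**(T4)** [23, Proposition 2.1] Let $T\in\mathbb R^M$ be a sum of $N$ independent centered vectors with entries bounded by $b$, and let every $T_\alpha$ have variance one. The distribution function of $\max_\alpha T_\alpha$ is uniformly within $C(b^2\ln^7(MN))^{1/6}$ of that for the centered Gaussian vector with the same covariance.

**(T5)** [24, Chapter 12] If $\xi$ is a sum of independent centered vectors of norm at most $b$, then $\|\xi\|\le2\mathbb E\|\xi\|+C(\sqrt{a\|\operatorname{Cov}\xi\|}+ab)$ with probability at least $1-e^{-a}$.

**Lemma 1.** *Let $x$ be a segment of a label chain. Let $W$ be symmetric, with off-diagonal part $W_{\rm off}$.*

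*(a) $\|\langle u,x\rangle\|_k\le C\sqrt k\|u\|$ and $\|x^\top Wx-\mathbb Ex^\top Wx\|_k\le Ck\|W\|_F$.*

*(b) $\operatorname{Var}(x^\top Wx)\ge c\|W_{\rm off}\|_F^2$.*

*(c) $e^\top Ke\ge\chi$ for every nonzero $e\in\{0,\pm1\}^\tau$.*

*Proof.* (a) Put $\varepsilon_1=x_1$ and $\varepsilon_t=x_t-\phi x_{t-1}$. These are bounded martingale differences with deterministic conditional variances, and $x=M\varepsilon$ with $\|M\|\le1/(1-\phi)$. Martingale differences satisfy $\|\sum d_t\|_k^2\le(k-1)\sum\|d_t\|_k^2$ [25], which gives the first bound. For the second, put $W'=M^\top WM$ and apply the same inequality to

$$d_t=W'_{tt}(\varepsilon_t^2-\mathbb E\varepsilon_t^2)+2\varepsilon_t\sum_{l<t}W'_{lt}\varepsilon_l,\qquad\text{for which}\quad\|d_t\|_k^2\le Ck\sum_l(W'_{lt})^2.$$

(b) Let $\sigma^2$ be the variance in question, and let $\mathcal I$ contain no two consecutive indices. Given the other coordinates, those in $\mathcal I$ are independent with variances at least $c$. Hence $\sigma^2\ge c\sum_{l\ne t\in\mathcal I}W_{lt}^2$.

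Take $\mathcal I$ to be the isolated points of a uniformly random subset. It contains any given pair with $|l-t|\ge2$ with probability at least $2^{-6}$. So the part $W_{\rm far}$ supported on such pairs has $\|W_{\rm far}\|_F\le C\sigma$. The products $x_tx_{t+1}$ are independent with variance $1-\phi^2$. By (a) and the triangle inequality, $c\|W_{\rm off}-W_{\rm far}\|_F\le\sigma+C\|W_{\rm far}\|_F$.

(c) We have $e^\top Ke=\mathbb E\langle e,x\rangle^2$. If the support of $e$ has odd size, then $|\langle e,x\rangle|\ge1$. Otherwise $\langle e,x\rangle$ is even. Conditioning on all times before the last one in the support shows that it is nonzero with probability at least $(1-\phi)/2$. Its second moment is then at least $2(1-\phi)$. □

Part (a) extends to infinite segments by taking limits. Define $\lambda_t=\delta\sqrt Jw_t$, so that $s=n\lambda_1^2$, and $\theta=\eta/(1-\rho)$.

**Lemma 2.** *Under (4), the following hold.*

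*(a) $v_0\le v_1$, $\ \delta(1-\rho)\le r(1-\rho)\le2v_0$, and $1/2\le Jv_0\le1$.*

*(b) $\theta\le\eta+1/\tau$, $\ \sum_t\lambda_t^2\le\eta$, and $\tau^2s\le4nv_0\le n$. If $s\ge1$, then $1/n\le\eta\le L/\tau$.*

*(c) For $i\ne j$, conditionally on the labels of $j$, we have $\big\||\Pi_{ij}|+|\Delta_{ij}|/v_0\big\|_k\le C\sqrt{k\theta}$. In particular, this variable is at most $L^{-4}$ with probability at least $1-n^{-11}$.*

*Proof.* Part (a) follows from $v_1-v_0=\rho(1-\rho)(1-2r)$ and $\mu_0\le1/2$.

The first three claims of (b) follow from (a) and, respectively, $\rho\le1/(1+\eta\tau)$, $\sum w_t^2\le\eta(1-\rho)$ and $\tau w_1\le1-\rho$. The last follows from $s=n\lambda_\tau^2(1-\eta)^{2\tau-2}\le n\eta e^{-\eta\tau}$.

For (c), $\Pi_{ij}$ and $\Delta_{ij}/v_0$ are linear forms in the labels of $i$, with squared coefficient norms at most $\eta\le\theta$ and $4\theta$. Apply Lemma 1(a). □

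## Appendix B: Proof of Theorem 1

Reveal all labels at times outside $[\tau]$. The remaining labels enter the likelihood only through the transition (2). It suffices to show that the posterior mass of the truth tends to zero in probability, because any estimator succeeds with probability at most $a+\mathbb P(\text{this mass}>a)$ for every $a>0$.

An *alternative* $\alpha$ is a modification of the true labels inside the window. Let $D^\alpha$ be the resulting change in $\Delta$, and $\mathcal L_\alpha$ its log-likelihood ratio against the truth. Put

$$\langle D,D'\rangle_*=\sum_{i<j}D_{ij}D'_{ij}/v_{ij}.$$

Every alternative below has $|D^\alpha_{ij}|\le4\delta\eta\le8\theta v_0=o(v_0)$. We condition on $g$ and $A(0)$ such that $\max_{i\ne j}|\Delta_{ij}|=o(v_0)$ and, uniformly in $i,t,t'$,

$$\sum_{j\ne i}\frac{g_j(t)g_j(t')}{v_{ij}}=nJ\big(\phi^{|t-t'|}+o(1)\big).\tag{9}$$

This event holds w.h.p. Indeed $1/v_{ij}\le2J$, so it follows from (1), Lemma 2(c), and Hoeffding's inequality applied first to $A(0)$ and then to the labels.

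**Lemma 3.** *Consider $M$ alternatives with $M\to\infty$ and $M\le n^2$. Suppose that, uniformly over $\alpha\ne\alpha'$,*

$$\|D^\alpha\|_*^2\le(8-c)\ln M,\quad \langle D^\alpha,D^{\alpha'}\rangle_*=o\big(\|D^\alpha\|_*\|D^{\alpha'}\|_*\big),\quad \frac{\max_{ij}|D^\alpha_{ij}|}{v_0\|D^\alpha\|_*}\le CL^{-5}.$$

*Then the number of alternatives with $\mathcal L_\alpha\ge0$ tends to infinity in probability.*

*Proof.* Expanding the Bernoulli log-likelihood gives

$$\mathcal L_\alpha=\sum_{i<j}\ell^\alpha_{ij}\big(A_{ij}(\tau)-\mu_{ij}-\Delta_{ij}\big)-\big(\tfrac12+o(1)\big)\|D^\alpha\|_*^2,\tag{10}$$

with deterministic coefficients $\ell^\alpha_{ij}=(1+o(1))D^\alpha_{ij}/v_{ij}$. The sum is centered and has variance $(1+o(1))\|D^\alpha\|_*^2$. Let $T_\alpha$ be its standardized version.

The $T_\alpha$ have correlations $o(1)$ and summands $O(L^{-5})$. By (T4) and Slepian's comparison with equicorrelated Gaussians, $\max T_\alpha\ge(1-o(1))\sqrt{2\ln M}$ w.h.p. By (10), some $\mathcal L_\alpha$ is then nonnegative. The same argument applies within each of any fixed number of nearly equal groups of alternatives. □

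*Proof of part (a).* Reveal also the labels of all nodes $i\le n/2$. W.h.p. the $\tau$ partitions are distinct on these nodes, in which case unordered recovery determines all labels. Changing at most two labels of one node changes the prior by a bounded factor. It therefore suffices to find a diverging number of such alternatives with $\mathcal L_\alpha\ge-1$. By passing to subsequences, we may treat three ranges of $s$ separately.

Suppose $s\ge1$. By Lemma 2(b), $w_t=(1+o(1))w_1$ for $t\le\tau/L^2+1$. Consider the pairs $(i,t)$ with $i>n/2$ and with $t\le\tau/L^2$ a multiple of $\lceil L\rceil$.

- If $\phi\le1/2$, the alternative flips $g_i(t)$.
- If $\phi>1/2$, keep only the pairs with $g_i(t)\ne g_i(t+1)$, and flip both labels. W.h.p. a constant fraction of the pairs is kept.

In both cases $\ln M=(1+o(1))\ln(n\tau)$, and (9) gives $\|D^\alpha\|_*^2=(4+o(1))\chi s$. Two alternatives at the same node have inner product $o(s)$ by (9). Two at different nodes share one pair and have inner product $O(s/n)$. The last ratio in Lemma 3 is $O((nv_0)^{-1/2})=O(1/(\tau\sqrt s))$. Hence Lemma 3 applies.

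If $1/\tau\le s<1$, use the single flips of $g_i(1)$ for $i>n/2$. Their squared norms are bounded and the last ratio is $O(\tau^{-1/2})$, so Lemma 3 applies again. If $s<1/\tau$, then (10) shows that a fraction $1-o(1)$ of these flips have $\mathcal L_\alpha\ge-1$ w.h.p. □

*Proof of part (b).* By (a), we may assume $s\ge L$. Then $\eta^2\tau^2\le\frac{8L}{ns}\cdot\frac ns\to0$, so $w_t=(1+o(1))w_1$ for all $t$.

For each odd $t<\tau$, consider the alternative that exchanges $Z(t)$ and $Z(t+1)$. It has the same prior probability as the truth, and

$$D=\delta\eta w_{t+1}\big(Z(t)-Z(t+1)\big).$$

Equation (9) gives $\langle Z(t),Z(t')\rangle_*=\frac12n^2J(\mathbb 1_{t=t'}+o(1))$. Thus $\|D\|_*^2=(1+o(1))n\eta^2s$, and distinct alternatives have normalized inner products $o(1)$. The last ratio in Lemma 3 is $O(1/(n\sqrt{v_0}))$. Apply that lemma with $M=\lfloor\tau/2\rfloor$. □

## Appendix C: Proof of Theorem 2

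The hypothesis and Lemma 2 give

$$s\ge2L,\qquad\tau^2\le n/L,\qquad1/n\le\eta\le L/\tau,\qquad nv_0\ge\tau^2s/4.\tag{11}$$

Let $G$ have rows $x_i^\top$, and let $\Lambda=\operatorname{diag}(\lambda_t)$. By (1) and (2),

$$\mathbb E[Y_{ij}\mid g]=(G\Lambda G^\top)_{ij}(1-\kappa\Pi_{ij}),\qquad\kappa=\frac\delta J\Big(\frac1{v_0}-\frac1{v_1}\Big).$$

Since $J\ge(1-r)/v_0$ and $v_1\ge r(1-r)(1-\rho)$, we have $0\le\kappa\le\frac{\delta\rho(1-2r)}{r(1-r)^2}\le\rho$. Consequently $\kappa\lambda_t\le\lambda_1$ for all $t$.

Put $B=\kappa\,\Pi\circ(G\Lambda G^\top)$ and $\Xi=Y-\mathbb E[Y\mid g]$, where $\circ$ is the entrywise product. Then

$$Y+(1-\kappa)\operatorname{tr}(\Lambda)I=G\Lambda G^\top-B+\Xi.\tag{12}$$

Given $g$, the entries of $\Xi$ above the diagonal are independent and centered. Given also $A(0)$, the second moment of $A_{ij}(\tau)-\mu_{ij}$ is $v_{ij}+(1-2\mu_{ij})\Delta_{ij}$. Therefore

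$$|\Xi_{ij}|\le C/\sqrt{v_0},\qquad\sigma_{ij}^2:=\operatorname{Var}(\Xi_{ij}\mid g)=1+O\big(|\Pi_{ij}|+|\Delta_{ij}|/v_0\big)\le C.\tag{13}$$

Lemma 1(a) and $\sum_{l\le0<t}\phi^{2(t-l)}\le C$ also give, for any coefficients $a_{lt}$,

$$\Big\|\sum_{l\le0<t\le\tau}a_{lt}\,g_i(l)g_i(t)\Big\|_k\le Ck\Big(\sum a_{lt}^2\Big)^{1/2}.\tag{14}$$

The number of runs is constant, so we analyze one of them.

**Lemma 4.** *W.h.p., $\|B_{UU}\|\le Cn\lambda_1L/\tau$, the matrix $H=V^\top G_U\Lambda$ is invertible, and $R=VH^{-\top}$ and its rows $R_j$ satisfy*

$$R^\top R\preceq\frac{1+o(1)}{|U|}\Lambda^{-1}K^{-1}\Lambda^{-1}\preceq\frac CsI,\qquad\max_j\frac{\|R_j\|}{\sqrt{v_0}}\le\frac{C}{\tau^{1/4}s}.\tag{15}$$

*Proof.* The matrix $B_{UU}$ is the Gram matrix of the i.i.d. vectors $(\sqrt{\kappa\omega_l\lambda_t}\,g_j(l)g_j(t))_{l,t}$. Their squared norms are at most $\tau\lambda_1$, and by (14) their second moment operator has norm at most $C\eta\lambda_1$. Coordinates with $l<-n^2$ contribute at most $n\tau\lambda_1e^{-n}$ to $\|B_{UU}\|$. Applying (T1) to the other coordinates and using (11),

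$$\|B_{UU}\|\le C\lambda_1(n\eta+\tau L)\le Cn\lambda_1L/\tau.$$

Since $\tau^2=o(n)$, a second moment bound gives $\|G_U^\top G_U/|U|-K\|_F=o(1)$ w.h.p. Thus $G_U\Lambda G_U^\top$ has $\tau$ eigenvalues of size at least $cn\lambda_1=c\sqrt{ns}$. By (T2) and (11), $\mathbb E\|\Xi_{UU}\|\le C\sqrt n$.

Let $Q=G_U(G_U^\top G_U)^{-1/2}$, and let $V_0$ be $V$ before its rows are set to zero. By (12) and the Davis–Kahan theorem, all singular values of $V_0^\top Q$ are $1-o(1)$.

At most $n/\sqrt\tau$ rows are set to zero. The rows of $G$ are independent and sub-Gaussian, so any fixed $k$ of them form a matrix of norm at most $C(\sqrt k+\sqrt\tau+a)$ with probability at least $1-2e^{-a^2}$. A union bound with $a^2=2nL/\sqrt\tau$ shows that every submatrix with at most $n/\sqrt\tau$ rows has norm $o(\sqrt n)$.

Hence the singular values of $V^\top Q$ are also $1-o(1)$, and $H^\top H\succeq(1-o(1))|U|\Lambda K\Lambda$. Now (15) follows from $\|V\|\le1$, $\|V_j\|^2\le\tau^{3/2}/n$ and (11). □

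In Lemmas 5–8, condition on all labels and edges within $U$, and assume the conclusion of Lemma 4. For $i\notin U$,

$$\tilde x_i:=H^{-1}y_i=x_i+\xi_i+\zeta_i,\qquad\xi_i=R^\top\Xi_{Ui},\quad\zeta_i=-R^\top B_{Ui}.$$

The triples $(x_i,\xi_i,\zeta_i)$ are i.i.d. Moreover $\mathbb E[\xi_i\mid g]=0$ and $\operatorname{Cov}(\xi_i\mid g)\preceq(C/s)I$.

**Lemma 5.** *(a) W.h.p., $\max_i\|\zeta_i\|\le CL^{-3}$ and $\max_i\|\xi_i\|^2\le C\tau/L$.*

*(b) $\operatorname{Var}(\xi_i^\top W\xi_i)\le C\|W\|_F^2/L$ for every symmetric $W$.*

*(c) If $\|u\|\le C$, $\|Ru\|^2\le a/s$ and $a,\gamma\in[c,C]$, then*

$$\mathbb P(\langle u,\xi_i\rangle\ge\gamma)\le\exp\Big(-(1-o(1))\frac{s\gamma^2}{2a}\Big)+n^{-10}.$$

*Proof.* (a) For a column $h$ of $R$, the variable $\langle h,B_{Ui}\rangle$ has the form (14), with

$$\sum a_{lt}^2\le\eta\lambda_1\,h^\top B_{UU}h\le CL^2/\tau^2.$$

So w.h.p. every coordinate of every $\zeta_i$ is $O(L^2/\tau)$, which gives the first bound. The second follows from (T5), conditionally on $g$, with $a=3L$ and the bounds (13) and (15).

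(b) Let $M=RWR^\top$. Then $\|M\|_F\le C\|W\|_F/s$ and $\sum_jM_{jj}^2\le C\max_j\|R_j\|^2\|W\|_F^2/s$. By (13) and (15),

$$\operatorname{Var}(\xi_i^\top W\xi_i\mid g)\le C\|M\|_F^2+\frac C{v_0}\sum_jM_{jj}^2\le\frac{C\|W\|_F^2}{s^2}.$$

The conditional mean is $\sum_jM_{jj}\sigma_{ij}^2$. Since $M$ has rank at most $\tau$, Lemma 2(c) gives

$$\Big\|\sum_jM_{jj}(\sigma_{ij}^2-1)\Big\|_2\le C\sqrt\theta\sum_j|M_{jj}|\le C\sqrt{\theta\tau}\,\|M\|_F.$$

Finally, $\theta\tau\le L+1$ and $s\ge2L$.

(c) With probability at least $1-n^{-10}$, we have $\max_j\sigma_{ij}^2\le1+o(1)$. Given such labels, apply Bernstein's inequality. The summands are $O(\tau^{-1/4}/s)$ by (15), so the variance term dominates. □

**Lemma 6.** *W.h.p. the following hold, where hats denote empirical quantities over the training nodes.*

*(a) $\|\hat{\mathbb E}\tilde x\tilde x^\top-K\|=o(1)$ and $\|\hat{\mathbb E}\tilde x(\tilde x-x)^\top\|\le L^{-2/3}$.*

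*(b) The standard deviations satisfy $|\widehat{\rm sd}(\tilde x^\top W\tilde x)-{\rm sd}(x^\top Wx)|=o(\|W\|_F)$, uniformly over symmetric $W$.*

*(c) $\hat{\mathbb P}(|\tilde x_t-x_t|\ge1/2)\le L^{-2}$ for every coordinate $t$.*

*Proof.* There are $N\ge cn$ training nodes, so $\tau^2/N\le C/L$.

(a) The expected squared Frobenius norm of $\hat{\mathbb E}xx^\top-K$ is $O(1/L)$. For $\hat{\mathbb E}x\xi^\top$ and $\hat{\mathbb E}\xi\xi^\top-\mathbb E\xi\xi^\top$ it is $O(\tau^2/(LN))=O(L^{-2})$, using Lemma 5(b) for the latter. Also $\|\mathbb E\xi\xi^\top\|\le C/L$. Apply Markov's inequality, and bound the terms containing $\zeta$ by Cauchy–Schwarz and Lemma 5(a).

(b) Take $\|W\|_F=1$. By Lemma 1(a), (T3) applies to $x_ix_i^\top-K$ in dimension $\tau(\tau+1)/2$. The empirical mean of these matrices has Frobenius norm $o(1)$. Hence $\widehat{\rm sd}(x^\top Wx)={\rm sd}(x^\top Wx)+o(1)$ uniformly.

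Next let $X_i=x_i\xi_i^\top+\xi_ix_i^\top+\xi_i\xi_i^\top-\mathbb E\xi\xi^\top$. The conditional covariance bound and Lemma 5 give $\mathbb E\langle X_i,W\rangle^2\le C/L$ and, w.h.p., $\max_i\|X_i\|_F^2\le C\tau^2/L$. Truncating at this level and applying (T1) yields

$$\sup_W\hat{\mathbb E}\langle X,W\rangle^2\le C(1/L+\tau^2/N)=o(1).$$

The remaining part of $\tilde x^\top W\tilde x$, apart from a constant, is $\zeta^\top W(2\tilde x-\zeta)$. By (a), its empirical second moment is at most $C\max_i\|\zeta_i\|^2=o(1)$.

(c) Lemma 5(c) gives $\mathbb P(|\xi_{it}|\ge1/3)\le n^{-c}$. Use Hoeffding's inequality, a union bound over $t$, and Lemma 5(a). □

Write $\tilde x_i=F^\top z_i$, and let $f_t$ be the columns of $F$. Since $\hat{\mathbb E}zz^\top=I$, Lemma 6(a) gives $\|F^\top F-K\|=o(1)$.

**Lemma 7.** *For suitable constants $\beta$ and $C_1$, Step 3 w.h.p. returns exactly $\tau$ filters. After a permutation and sign changes, they satisfy $\|\hat f_t-f_t\|\le CL^{-2/3}$ for all $t$.*

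*Proof.* Let $\mathcal P$ project onto $\mathcal S=\operatorname{span}\{f_tf_t^\top\}$. We have $z^\top Wz=\tilde x^\top W'\tilde x$ with $W'=F^{-1}WF^{-\top}$, and $W\in\mathcal S$ exactly when $W'$ is diagonal. By Lemmas 1(b) and 6(b), $\widehat{\rm sd}(z^\top Wz)$ is $o(\|W\|_F)$ on $\mathcal S$, and is at least $c\operatorname{dist}(W,\mathcal S)-o(\|W\|_F)$ in general. The $\tau$ lowest eigenvalues in Step 2 are therefore $o(1)$, and unit vectors in their eigenspace lie within $o(1)$ of $\mathcal S$. The dimensions agree, so $\|\hat{\mathcal P}-\mathcal P\|=o(1)$.

*Feasibility.* Write $\mathcal P(W)=F\operatorname{diag}(a_t(W))F^\top$. Each linear functional $a_t$ has norm at most $\|F^{-1}\|^2$. Hence

$$\sum_\alpha\mathcal P(E_\alpha)^2\preceq\|F\|^2\,F\operatorname{diag}\Big(\sum_\alpha a_t(E_\alpha)^2\Big)F^\top\preceq\|F\|^4\|F^{-1}\|^4I\preceq C_0I.$$

Thus $\mathcal P$ is feasible in (5), and any solution accurate to $o(1)$ satisfies $\|\mathcal T-\mathcal P\|=o(1)$.

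*Every filter is found.* Fix $t$ and let $u_t=f_t/\|f_t\|$. Write $\Gamma=\gamma u_tu_t^\top+\Gamma'$, where $\gamma$ is standard Gaussian and independent of $\Gamma'$. By (T1), $\|\mathcal T(\Gamma')\|\le\sqrt{2C_0\ln(4\tau)}$ with probability at least $1/2$. Also $\mathcal T(u_tu_t^\top)=u_tu_t^\top+o(1)$.

If in addition $\gamma\ge C'\sqrt{\ln\tau}$ for a large constant $C'=C'(\beta,\phi)$, the top eigenvector is within $\beta$ of $\pm u_t$ and passes the test. This happens with probability at least $\tau^{-C'^2}$. With $C_1=C'^2+1$, w.h.p. it happens in some trial for every $t$.

*No false filter is kept.* Suppose $u$ passes the test, and put $h=F^{-1}u$. Then $\|h\|\asymp1$ and

$$\|h\|^2\big(\|h\|^2-\max_th_t^2\big)\le\|(hh^\top)_{\rm off}\|_F^2\le C\beta^2.$$

Since $\|Fh\|=1$ and $\|f_t\|=1+o(1)$, the vector $u$ is within $C\beta$ of some $\pm f_t$.

*Refinement.* Take the sign to be positive. Since $f_t=\hat{\mathbb E}[z\tilde x_t]$, the update $u^+$ in (6) satisfies

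$$u^+-f_t=\hat{\mathbb E}\big[z(\operatorname{sgn}\langle u,z\rangle-x_t)\big]-\hat{\mathbb E}\big[z(\tilde x_t-x_t)\big].$$

A wrong sign requires $|\tilde x_t-x_t|\ge1/2$ or $|\langle u-f_t,z\rangle|\ge1/2$. Lemmas 1(a) and 6 give $\hat{\mathbb E}\langle h,z\rangle^4\le C\|h\|^4$ for all $h$. So the fraction of wrong signs is at most $L^{-2}+C\|u-f_t\|^4$. By Cauchy–Schwarz and Lemma 6(a),

$$\|u^+-f_t\|\le C\|u-f_t\|^2+CL^{-2/3}.$$

For small $\beta$, the iteration reaches distance $CL^{-2/3}$. Since $\|f_t\pm f_{t'}\|\ge c$ for $t\ne t'$, exactly one filter is retained for each $t$. □

**Lemma 8.** *For suitable constants $m$ and $k_0$, Step 4 w.h.p. recovers all label vectors on the target nodes, up to signs and order. If $\phi>0$, the order is correct up to reversal.*

*Proof.* By Lemma 7, inner products of filters are $\pm\phi^{|t-t'|}+o(1)$. For $\phi>0$, the path and signs are therefore correct up to reversal and one global sign. Rule (7) respects both symmetries, and for $\phi=0$ it treats coordinates separately. We may thus assume that $\hat f_t$ corresponds to $f_t$.

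The vector $h_t=F^{-1}(\hat f_t-f_t)$ has norm $O(L^{-2/3})$ and is independent of the target nodes. Lemmas 1(a) and 5 show that w.h.p., uniformly in $i$ and $t$,

$$\hat x_{it}=\tilde x_{it}+\langle h_t,\tilde x_i\rangle=x_{it}+\xi_{it}+O(L^{-1/6}).$$

An error in (7) therefore implies, for some $e\in\{0,\pm1\}^{\mathcal I}$ with $e_t\ne0$,

$$\langle\Omega e,\xi_{i\mathcal I}\rangle\ge\gamma-o(1),\qquad\gamma=e^\top\Omega e.\tag{16}$$

If $\phi=0$, then $\gamma=1$. If $\phi>0$, we claim that $\gamma\ge\chi-C\phi^{ck_0}$ for large $k_0$. The Schur complement formula gives $\gamma=\min\{h^\top Kh:h_{\mathcal I}=e\}$. We may assume $\gamma\le1$, so that the minimizer has $\|h\|^2\le C$. Extend $h$ by zeros outside $[\tau]$.

At most $C$ entries within distance $k_0$ of $t$ are nonzero. So on each side of $t$, within that distance, there is a run of at least $ck_0$ zeros. Let $h'$ be the part of $h$ between these runs. Lemma 1(c) gives $h'^\top Kh'\ge\chi$, while $|h'^\top K(h-h')|\le C\phi^{ck_0}$. This proves the claim.

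Let $u$ be $\Omega e$ extended by zeros. Since $\lambda_{t'}/\lambda_t=1+o(1)$ on $\mathcal I$, (15) gives $\|Ru\|^2\le(1+o(1))\gamma n/(|U|s)$. By Lemma 5(c), the event (16) has probability at most

$$\exp\big(-(1-o(1))(1-3/m)\gamma s/2\big)+n^{-10}.$$

For large $m$, and large $k_0$ if $\phi>0$, this is $o(1/(n\tau))$. Take a union bound over at most $n\tau3^{2k_0+1}$ choices of $(i,t,e)$. □

W.h.p. the partitions are distinct on block 1, so merging the runs gives unordered recovery. It remains to analyze the dating statistics at the true partitions. We now drop the conditioning on $U$.

**Lemma 9.** *Under the conditions of Theorem 2 for ordered recovery, Step 5 returns the correct order w.h.p.*

*Proof.* Let $\phi=0$ and $T_t=\sum_{i<j}Y_{ij}Z_{ij}(t)$. By (12), $\mathbb E[T_t\mid g]-\binom n2\lambda_t$ is a centered polynomial of degree at most six in independent signs. Its monomials are distinct, so its variance is at most

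$$\binom n2\Big(1+\sum_l\omega_l^2\Big)\sum_{t'}\lambda_{t'}^2\le n^2\eta.$$

By hypercontractivity, w.h.p. it is $O(L^3n\sqrt\eta)=o(n)$ for all $t$. The gaps between consecutive means satisfy

$$\binom n2(\lambda_{t+1}-\lambda_t)\ge\binom n2\eta\lambda_1\ge\frac{n-1}2\sqrt{(8+\epsilon)\ln\tau}.$$

Two partitions disagree on at most $n^2/4$ pairs. By (13) and Lemma 2(c), w.h.p. the labels are such that each $T_{t+1}-T_t$ has conditional variance at most $(1+o(1))n^2$. Its centered summands are $O(\sqrt n)$. Bernstein's inequality bounds the conditional probability of $T_{t+1}\le T_t$ by $\tau^{-1-\epsilon/8+o(1)}$, and a union bound completes this case.

Now let $\phi>0$ and $T'_t=\sum_{i<j}(A_{ij}(0)-r)Z_{ij}(t)$. By (1),

$$\mathbb ET'_t=\binom n2\delta\sum_{l\le0}\omega_l\phi^{2(t-l)}.$$

This is at least $cn^2\delta\eta$ for $t=1$, and is $o(n^2\delta\eta)$ for $t=\tau$.

The kernel $\Pi_{ij}Z_{ij}(t)$ has second moment $O(\eta)$, and its conditional mean given one node is $O(\eta)$. The variance formula for U-statistics gives

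$$\operatorname{Var}T'_t\le n^2r+C\delta^2(n^3\eta^2+n^2\eta).$$

Lemma 2(a) and $1-\rho\ge\eta\ge1/n$ imply $n^2\delta^2\eta^2/r\ge s/2\to\infty$. Hence the variance is $o((n^2\delta\eta)^2)$, and $T'_1>T'_\tau$ w.h.p. by Chebyshev's inequality. □

## Appendix D: Proof of Theorem 3

For $\eta\le L^{-10}$ we have $\eta\tau=(1+o(1))|\ln\rho|$. Substituting $v_0$ and $v_1$ in (3) gives, uniformly,

$$s=(1+o(1))\,S\,\Psi_r(\rho)/\tau^2.\tag{17}$$

The bracket in $\Psi_r$ lies in $[1/4,1]$. So $\Psi_r(\rho_*)\asymp1$, and $\rho_*$ is bounded away from $0$ and $1$. Since $L^{26}\le S\le n$, we also have $\tau_*\ge L^{12}$ and $2\ln(n\tau_*)=(1+o(1))\ln(n^2S)$.

(a) Here $\eta\asymp1/\tau$, so (4) holds. By (8) and (17), $\chi s\ge(2+c)\ln(n\tau)$. By Lemma 2(b), $n\eta^2s\ge cns/\tau^2\ge cs^2\gg\ln\tau$. Apply Theorem 2.

(b) If $\eta\le L^{-10}$, then (17) gives $\chi s\le(2-c)\ln(n\tau)$, and Theorem 1(a) applies.

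Otherwise $n^2(1-\eta)^{\tau-1}\to0$, so w.h.p. every pair is redrawn during $[2,\tau]$. Reveal the redraw times and all labels other than $g(1)$. On this event the snapshots carry no further information about $g(1)$. Its coordinates are conditionally independent, and each takes either value with probability at least $c$. Any guess of $Z(1)$ is therefore correct with exponentially small probability. □

## References

[1] J. Zahedi Moghaddam and A. Nosratinia, "Community detection in dynamic networks: Exact recovery under two link evolution models."

[2] P. Barucca, F. Lillo, P. Mazzarisi, and D. Tantari, "Disentangling group and link persistence in dynamic stochastic block models," *J. Stat. Mech.*, 123407, 2018.

[3] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," *Phys. Rev. X*, vol. 6, 031005, 2016.

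[4] L. Dall'Amico, R. Couillet, and N. Tremblay, "Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian," in *NeurIPS*, 2020.

[5] K. Avrachenkov, M. Dreveton, and L. Leskelä, "Community recovery in non-binary and temporal stochastic block models," arXiv:2008.04790.

[6] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient recovery algorithms," arXiv:1503.00609.

[8] M. Esmaeili and A. Nosratinia, "Community detection with known, unknown, or partially known auxiliary latent variables," arXiv:2301.04088.

[9] D. J. Amit and S. Fusi, "Learning in neural networks with material synapses," *Neural Comput.*, vol. 6, 1994.

[10] S. Goldt, F. Krzakala, L. Zdeborová, and N. Brunel, "Bayesian reconstruction of memories stored in neural networks from their connectivity," arXiv:2105.07416.

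[11] R. Kueng and J. A. Tropp, "Binary component decomposition Part I: The positive-semidefinite case," arXiv:1907.13603.

[12] J. Barbier, J. Ko, and A. A. Rahman, "A multiscale cavity method for sublinear-rank symmetric matrix factorization," arXiv:2403.07189.

[13] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv preprint, 2023.

[14] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[15] S. Talwar, M. Viberg, and A. Paulraj, "Blind separation of synchronous co-channel digital signals using an antenna array. Part I: Algorithms," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[16] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *FOCS*, 2016.

[17] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *COLT*, 2017.

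[18] G. D. Forney, "Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[19] J. E. Mazo, "Faster-than-Nyquist signaling," *Bell Syst. Tech. J.*, vol. 54, 1975.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[21] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[22] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Sharp bounds on the rate of convergence of the empirical covariance matrix," *C. R. Math.*, vol. 349, 2011.

[23] V. Chernozhukov, D. Chetverikov, and K. Kato, "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, vol. 45, 2017.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

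[25] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[26] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
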